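# Indirect Adaptive Asynchronous Value Iteration in Logarithmic Amortized Time per Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reinforcement learning methods store a model and plan with it, while direct methods such as Q-learning do not. Gullapalli and Barto (1994) proved convergence for indirect methods that interleave model learning with asynchronous value iteration, and asked how the two kinds of method compare in observations and in computation. We give an indirect algorithm for finite discounted Markov decision problems with bounded nonnegative rewards. Its amortized cost per observation is logarithmic in the number of actions and in a known bound on the number of observations. With high probability, after every observation and at every state, its error is bounded in terms of the amount of data along its current policy. When all state-action pairs have equally many observations, this is the minimax error up to logarithmic factors. Observations may arrive in any order that depends on their outcomes only through the algorithm's output. In trial-based control with start states fixed in advance, the algorithm has minimax regret, up to logarithmic factors, at the same cost per step. No method with memory nearly linear in the number of state-action pairs can have the same error bound for every order of observation.

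# 1 INTRODUCTION

An indirect adaptive method estimates the transition probabilities of a Markov decision problem (MDP) and computes values from the estimates. Solving the estimated MDP after every observation is expensive. Adaptive real-time dynamic programming (Barto, Bradtke, & Singh, 1995) and prioritized sweeping (Moore & Atkeson, 1993) therefore update only a few states at a time. Gullapalli and Barto (1994) showed that such algorithms converge if the estimates converge and every state continues to be updated. They left open how to trade identification against control. They also asked when indirect methods are preferable to direct ones, pointing to experiments in which prioritized sweeping needed both fewer observations and less computation than Q-learning.

Both questions turn on the cost of keeping a value function as accurate as the data allow while the data are still arriving. One discovery can change the value of every state, and the change may have to travel through many stochastic transitions. We show that, up to logarithmic factors in the worst-case accuracy, a logarithmic amortized number of operations per observation is enough. This number does not depend on the number of states, the number of successors of a state, or the discount factor. The order of the observations is subject to one restriction, which we state next.

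# 2 PLANNING WHILE OBSERVATIONS ARRIVE

The MDP has finite state and action sets $S$ and $A$ and a discount factor $0\le\gamma<1$. Executing a pair $x=(s,a)$ produces an *outcome*: a random reward in $[0,1]$ and a successor state. We scale rewards so that the optimal value function satisfies $V^*\le 1$. Multiplying them by $1-\gamma$ always achieves this.

A *scheduler* repeatedly chooses a pair, and the algorithm observes an independent outcome of that pair. After $t$ observations, of which $n_t(x)$ are of pair $x$, the algorithm publishes a table of values $V_t$ and a policy $\pi_t$. We call the scheduler *blind* if its choices depend only on the MDP, its own randomness, and the tables and policies published so far. Every order fixed in advance is blind, however unbalanced. Section 5 shows how an agent that follows its own trajectories can be put in this form.

A *trial* follows a policy from a start state and ends after each step with probability $1-\gamma$. Let $x_0,\dots,x_{\ell-1}$ be the pairs executed in a trial of $\pi_t$ from $s$. We measure the shortage of data along that policy by

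$$C_t(s)=E\,\min\Big\{1,\ \sum_{i<\ell}\frac1{n_t(x_i)+1}\Big\}.$$

Earlier work treats accuracy and cost in three ways.

The first assumes that the algorithm samples all pairs as it wishes and answers once. Solving the estimated model is then minimax optimal (Azar, Munos, & Kappen, 2013; Li, Wei, Chi, & Chen, 2024). Variance-reduced value iteration achieves the same accuracy in nearly linear time once each pair has about $(1-\gamma)^{-2}$ samples (Sidford et al., 2018; Jin et al., 2024). A recent preprint attains the optimal sample size at every accuracy without storing a model (arXiv:2612.20059). These methods do not maintain an answer as unevenly distributed data arrive.

The second solves the model again whenever the count of some pair doubles (Zhang, Ji, & Du, 2021; Zhang, Chen, Lee, & Du, 2024). Over $T$ observations this can require on the order of $|S||A|\log T$ complete solutions.

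The third performs a full backup at each step (Strehl, Li, & Littman, 2006; Efroni et al., 2019). Both the cost of a step and the error bounds then grow with the number of successors. Small backups (van Seijen & Sutton, 2013) make each operation cheap, but a change in value is still sent to every predecessor.

We know of no earlier algorithm with the combination of cost and accuracy proved below.

# 3 ACCURACY AND COST OF TRIGGERED SWEEPING

We call our algorithm *triggered sweeping*. It is specified in Appendix A.2. Its model is the list of observed outcomes. Like prioritized sweeping, it starts from optimistic values and propagates decreases backward. Its backups are upper confidence estimates rather than exact expectations under the model.

Some stored transitions become *alarms*. An alarm waits at its successor state with a random threshold. It notifies its pair once, when the value of the successor falls below the threshold. Counting alarms estimates the expected decrease in value, but this estimate is noisy even if all successors fall by the same amount. The alarms are therefore used chiefly to decide how many other stored transitions to *poll*. Polls measure the decrease that is common to the successors, and alarms account for rare large decreases.

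The error of the combined estimate is governed by the entropy of the decrease across successors. Optimistic values, once discounted, form a supermartingale under every policy and at every stage of the computation. We use this to show that the entropies have only a logarithmic expected sum along a trial.

Given $T\ge2$ and $0<\delta<1$, let

$$L=\Big\lceil 18+4\ln\frac{|S||A|T}{\delta(1-\gamma)}\Big\rceil .$$

We count arithmetic, elementary functions, memory accesses and uniform random draws as single operations.

**Theorem 1** *Consider any finite discounted MDP with rewards in $[0,1]$ and $V^*\le1$. After an initialization of cost $O(|S||A|)$, triggered sweeping has the following properties.*

*1) For every $t\le T$, it processes the first $t$ observations in $O(t\log(T|A|))$ operations and $O(t)$ additional words of memory.*

*2) If the scheduler is blind, then with probability at least $1-\delta$, for all $t\le T$ and all $s\in S$,*

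$$V^*(s)\ \le\ V_t(s)\ \le\ V^{\pi_t}(s)+70\,L^{5/2}\sqrt{C_t(s)}. \tag{1}$$

**Proof** See Appendix A.3.

# 4 DISCUSSION

Because $V^{\pi_t}\le V^*$, the last term of (1) bounds both the error of the table and the loss of the policy. It depends only on the pairs that the policy can reach. Bounds of this kind are known as policy certificates (Dann et al., 2019).

Suppose the original rewards lie in $[0,1]$ and every pair has been observed at least $n$ times. Then $C_t\le 1/((1-\gamma)n)$, and the error in the original units is at most

$$\frac{70L^{5/2}}{\sqrt{(1-\gamma)^3\,n}}.$$

This holds for every $n$, and it is the minimax rate of Azar et al. (2013) up to logarithmic factors.

No algorithm can satisfy (1) for all schedulers. Take $\gamma=1/2$, one action, a source state with zero reward, and $n^3$ absorbing states, where $n$ is large. Observe the source $n$ times. Then observe, $n$ times each, the absorbing states outside a set $F$ of size $100n^2$. Consider two cases.

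- The set $F$ is uniformly random. The source moves uniformly into $F$, whose states have value one, and the other absorbing states have value zero.
- The source moves uniformly over all absorbing states, and all values are zero. The scheduler chooses $F$ uniformly among the sets that contain the observed successors.

Conditional on no successor of the source being observed twice, the data have the same law in both cases. The two laws are therefore within $1/100$ in total variation. Yet (1) requires a source value of at least $1/2$ in the first case and of $O(L^{5/2}n^{-1/2})$ in the second.

The cost bound is amortized, so a single observation may start a long propagation. The constants and logarithmic factors are large, and we make no claim about empirical performance.

Several ingredients are borrowed. Charging work to monotone changes in value goes back to Even and Shiloach (1981), and random notifications are used in distributed counting (Huang, Yi, & Zhang, 2012). Estimating differences of value functions with fresh samples is the basis of variance-reduced value iteration. Our blocks are those of Fenwick (1994), and our margins are of empirical Bernstein type (Maurer & Pontil, 2009). Combining samples from a distribution with samples from a reweighted version of it resembles the method of Bennett (1976). The entropy bound plays the part of the total variance bound of Azar et al. (2013).

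# 5 CONSEQUENCES FOR CONTROL AND FOR DIRECT METHODS

An agent's own trajectory is not a blind scheduler, since each outcome determines the next state visited. We remove this dependence by adapting the sample splitting of Li, Shi, Chen, Chi, and Wei (2024). Every trial follows the currently published policy. A fair coin decides whether the trial supplies outcomes or serves only to decide when stored outcomes are passed to the algorithm. We call the result *trial-based triggered sweeping*. The details are in Appendix A.4.

**Theorem 2** *For an MDP as in Theorem 1, fix any start states $s_1,\dots,s_K$ with $K\ge2$, and set $T=K\lceil \ln(K/\delta)/(1-\gamma)\rceil$. Trial-based triggered sweeping uses $O(\log(T|A|))$ amortized operations per step after initialization. With probability at least $1-4\delta$, the policies $\pi^1,\dots,\pi^K$ of its trials satisfy*

$$\sum_{j=1}^K\big(V^*(s_j)-V^{\pi^j}(s_j)\big)^2\le 4\cdot10^5\,|S||A|\,L^7 .$$

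It follows that for every $\epsilon>0$ at most $O(|S||A|L^7/\epsilon^2)$ trials lose more than $\epsilon$. By the Cauchy–Schwarz inequality, the regret is $O(\sqrt{|S||A|KL^7})$.

For $|S|,|A|\ge2$ and $K\ge|S||A|$, this regret is optimal up to logarithmic factors, because the class contains $|S|-1$ independent bandit problems (Auer et al., 2002). In the minimax sense, then, a nearly best trade-off between identification and control is available at logarithmic cost per step. In related settings, the bound of Zhang, Ji, and Du (2021) has an additional term of order $|S|^2|A|$. The bound of Zhang, Chen, Lee, and Du (2024) avoids that term when each stage has its own transition probabilities. Both algorithms repeatedly solve the whole model.

The last result shows that storing a model is necessary for the guarantee of Theorem 1. Its proof, in Appendix A.5, is an indexing argument of a standard kind (Kremer, Nisan, & Ron, 1999).

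**Theorem 3** *Let $k\ge2$ be a power of two, let $\kappa\ge1$, and set $T=2k\lceil64\kappa^2k\ln(100k)\rceil$. Consider MDPs as in Theorem 1 with $2k$ states, one action and $\gamma=1/2$. Suppose that, for every such MDP and every fixed order of observation, a method satisfies (1) at $t=T$ with probability at least $3/4$, with $\kappa$ in place of $70L^{5/2}$. Then the method needs at least $k(k-1)/6$ bits of memory.*

When $\kappa$ is polylogarithmic, this is of order $|S|^2$ and within logarithmic factors of $T$. It excludes every method that keeps only a few numbers of logarithmic precision for each pair, whatever its running time.

# 6 CONCLUSIONS

For blind schedulers, an indirect method can keep its values and policy statistically current at a logarithmic amortized cost per observation. That cost is close to the cost of a Q-learning update, and the guarantee is beyond the reach of methods with the memory of Q-learning. In this setting, the price of using a model is memory rather than computation.

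Three questions remain. The first is whether Theorem 2 has an analogue for a single trajectory with no restarts. The second is whether pessimistic values can be maintained as cheaply. Our proof does not cover them, because they need not be supermartingales under actions that are observed later. The third is whether the logarithmic factors can be reduced enough for practical use.

# APPENDIX

## A.1 NOTATION

1. Pair $x$ has expected reward $r_x$ and successor distribution $P_x$. We write $P_xf=\sum_{s'}P_x(s')f(s')$ and $H=1/(1-\gamma)$.

2. Let $\Lambda=\lfloor\log_2T\rfloor+1$. The definition of $L$ gives $L\ge18$, $L\ge\Lambda+1$ and $L\ge 8+3\ln H$.

3. The computation proceeds in *rounds* $k=0,1,\dots$, which are counted separately from observations. The table of values in round $k$ is $U_k$, and $1=U_0\ge U_1\ge\dots\ge0$.

4. For $1\le k\le T$, the *block* $B_k$ is the interval of rounds $(k-2^\nu,k]$, where $2^\nu$ is the largest power of two that divides $k$. Blocks of equal length are disjoint, so each round lies in at most $\Lambda$ blocks.

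5. The binary expansion of $k$ partitions $(0,k]$ into a set $\mathcal D(k)$ of at most $\Lambda$ blocks. To obtain $\mathcal D(k)$ from $\mathcal D(k-1)$, add $B_k$ and remove the blocks inside it.

6. The *decrease* over a block $B=(u,v]$ is $D_B=U_u-U_v$. Thus $U_k=1-\sum_{B\in\mathcal D(k)}D_B$.

7. Let $\psi(z)=z\ln z$, with $\psi(0)=0$. For $D:S\to[0,1]$, let $\mathrm{Ent}_x(D)=P_x\psi(D)-\psi(P_xD)\ge0$.

8. The confidence margin is $\beta(z)=2\sqrt{Lz}+8L$.

## A.2 THE ALGORITHM

**Monitors.** The outcomes of each pair $x$ are cut into consecutive batches of sizes $11\Lambda N$, for $N=6L,12L,24L,\dots$. A completed batch becomes a *monitor* of size $N$ for $x$. Monitors are never discarded. Each uses three disjoint parts of its batch.

- The first $N$ outcomes give a total reward $R$ and the estimate $\bar r=(R+\beta(R))/N$.
- The next $2N$ outcomes give the alarms. Draw the points $w_1,w_2,\dots$ of a Poisson process of rate $N$ on $[0,1]$, keeping at most $2N$ of them. Attach $w_i$ to the successor in the $i$th of these outcomes. The alarm $(s',w)$ *rings* in the first round $k$ with $U_k(s')<w$.
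- The successors in the last $8\Lambda N$ outcomes are the polls. They are read in order, each at most once.

**Estimates.** A monitor treats the blocks in the order $B_1,B_2,\dots$. Let $J$ be the number of its alarms that ring in $B=(u,v]$. If $J<6L$, the block is *quiet* and the monitor sets $e_B=0$.

Otherwise the block is *busy*. Put $c=4J/N$, and let $J'$ be the number of alarms with $U_v(s')<w\le U_u(s')-c$. The monitor reads its next $4J$ polls $s'_1,\dots,s'_{4J}$, puts $Y_i=\min\{1,D_B(s'_i)/c\}$, and computes

$$X=J'+\sum_{i=1}^{4J}Y_i,\qquad \hat G=J'+\sum_{i=1}^{2J}(Y_{2i}-Y_{2i-1})^2,\qquad e_B=\frac{X-\beta(\hat G)}N .$$

The monitor's backed-up value in round $k$ is

$$q_k=\max\Big\{0,\ \bar r+\gamma\Big(1-\sum_{B\in\mathcal D(k)}e_B\Big)\Big\}.$$

The algorithm keeps a number $Q(x)$ for each pair, initially 1. A monitor *reports* by replacing $Q(x)$ with $\min\{Q(x),q_k\}$.

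**Propagation.** When an observation completes a batch in round $k$, the new monitor treats $B_1,\dots,B_k$ using the stored history of values, and reports. Then, as long as some state has $\max_aQ(s,a)<U_k(s)$, the algorithm does the following.

1. It increases $k$ by one and sets $U_k(s)=\max_aQ(s,a)$, touching only the states whose values change.
2. Every monitor for which $B_k$ is busy computes $e_{B_k}$ and reports.

When no such state remains, it publishes $V_t=U_k$ and a policy $\pi_t$ that is greedy for $Q$, with ties broken by a fixed rule.

If $B_k$ is quiet for a monitor, so are the blocks inside it, and hence $q_k=q_{k-1}$. Therefore $Q(x)\le q_k$ holds at publication for every monitor of $x$.

## A.3 PROOF OF THEOREM 1

**Cost.** During the first $T$ rounds, the counts $J$ of a monitor sum to at most $2N\Lambda$. Its polls therefore suffice. It has at most $2N\Lambda/(6L)\le N/3$ busy blocks, so it makes fewer reports than its batch has outcomes. Each new round requires a report made since the preceding round began. Hence the round counter stays below $T$.

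For each state, store the list of its value changes, a heap of its $Q$-values, and a heap of the alarms waiting there. Every value change is caused by a report for that state. Any past value, and the round in which any threshold was crossed, can be found by binary search in $O(\log T)$ operations.

Each monitor lists its rung alarms in order of round. Each rung alarm also enters its monitor on a calendar, at the end of each of the at most $\Lambda$ blocks that contain its round. Only blocks with a calendar entry are examined. For these, $J$ is found by binary search. A busy block costs $O(J\log T)$ operations, and a report costs $O(\Lambda\log T+\log|A|)$. A new monitor treats past blocks in the same way, after finding and sorting the rounds in which its alarms rang.

Over its whole life, a monitor thus accounts for $O(N\Lambda\log(T|A|))$ operations and $O(N\Lambda)$ words. The batch sizes $11\Lambda N$ of the monitors created in the first $t$ observations sum to at most $t$. This proves part 1.

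**Independence.** Draw the outcomes of every pair in advance. At most $|S||A|\Lambda$ monitors could ever be created, and each has $N\le T/11$. For the analysis, let all of them run from round 0, but use their reports only from their actual creation. This does not change the algorithm.

Also remove the limits on alarms and polls, supplying extra independent successors where needed. This changes nothing unless some monitor draws more than $2N$ alarms, which has probability at most $e^{-N/3}\le e^{-L}$ for each monitor. Stop this process at round $T$, or extend it to round $T$ by rounds in which no value changes.

The alarms of a monitor of $x$ now form a Poisson process on $S\times[0,1]$ with intensity $NP_x(s')\,dw$. These processes, the polls, and the rewards used in $\bar r$ are all independent.

Let $\mathcal F_k$ be generated by the scheduler's randomness, those rewards, the alarms rung through round $k$, and the polls read for $B_1,\dots,B_k$. Every report made in round $k$ is determined by $\mathcal F_k$. Since the scheduler is blind, so are all of its choices before round $k+1$ begins. Hence $U_{k+1}$ is $\mathcal F_k$-measurable.

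Given $\mathcal F_k$, the alarms that have not rung still form Poisson processes with their original intensities. To see this, condition on the scheduler's randomness and the rewards. Reports depend on thresholds only through integer counts, so $U_1,\dots,U_k$ have countably many possible values. The event that they take given values is determined by the polls and the alarms above the given $U_k$. The claim follows from the independence of a Poisson process on disjoint sets.

Likewise, given $\mathcal F_{k-1}$ and the alarms that ring in round $k$, the quantities $D_{B_k}$, $J$ and $c$ are fixed, and the polls for $B_k$ are independent draws from $P_x$.

**Concentration.** Fix a monitor of $x$, a block $B=(u,v]$, and a constant $c\ge0$. Let $Z$ count the alarms with $U_v(s')<w\le U_u(s')-c$. The contribution of round $k$ to $Z$ is Poisson given $\mathcal F_{k-1}$, and the conditional means sum to

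$$\mu=NP_x(D_B-c)^+\le N.$$

Thus $E\exp(\theta Z-(e^\theta-1)\mu)=1$ for every real $\theta$. For each integer $1\le i\le N$, the usual Chernoff calculation gives

$$\Pr\big\{\mu\le i,\ |Z-\mu|>\sqrt{2Li}+2L/3\big\}\le2e^{-L}.$$

Take a union bound over $i$, and use $i=\max\{1,\lceil\mu\rceil\}$ and $\sqrt{2L}\le L/3$. Except with probability $2Ne^{-L}$,

$$|Z-\mu|\le\sqrt{2L\mu}+L. \tag{2}$$

We require (2) for every $c\in\{4i/N:0\le i\le2N\}$. It then applies to both $J$ and $J'$.

By Bernstein's inequality, a sum of independent variables in $[0,1]$ with total variance at most $\sigma^2$ is within $\sqrt{2L\sigma^2}+L$ of its mean, except with probability $2e^{-L}$. We apply this to $R$ with $\sigma^2=Nr_x$. We also apply it, conditionally, to the two sums over polls in each busy block, with $\sigma^2=4J\,\mathrm{Var}(Y_1)$. For the sum of squared differences, this number is the mean and so bounds the variance.

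The probability that any of these statements fails, or that some monitor has too many alarms, is at most

$$|S||A|\Lambda\,\max_N\big(T(6N^2+4)+3\big)e^{-L}\le|S||A|T^4e^{-L}\le\delta .$$

For the rest of the proof we assume that none fails.

**Accuracy of one block.** We first record a fact about the margin. Let $b=2\sqrt{LG}+2L$, and suppose that $|\hat G-G|\le b$. Then $(\sqrt G-\sqrt L)^2\le\hat G+3L$, so $\sqrt G\le\sqrt{\hat G}+3\sqrt L$. Also $\sqrt{\hat G}\le\sqrt G+2\sqrt L$. Hence

$$b\le\beta(\hat G),\qquad b+\beta(\hat G)\le4\sqrt{LG}+14L. \tag{3}$$

Taking $\hat G=R$ and $G=Nr_x$ gives

$$0\le\bar r-r_x\le4\sqrt{Lr_x/N}+14L/N. \tag{4}$$

We claim that every block satisfies

$$0\le P_xD_B-e_B\le4\sqrt{6L\,\mathrm{Ent}_x(D_B)/N}+14L/N. \tag{5}$$

Write $D=D_B$ and $h=P_xD$. Inequality (2) with $c=0$, together with $\sqrt{2L\mu}\le\mu/4+2L$, gives $\frac34Nh\le J+3L$. For a quiet block this yields $h\le12L/N$, and (5) follows. For a busy block it yields $Nh\le2J$, which means $c\ge2h$.

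For a busy block, put

$$G=4J\,\mathrm{Var}(Y_1)+NP_x(D-c)^+ .$$

Since $4J=Nc$, we have $4J\,EY_1+NP_x(D-c)^+=Nh$. Adding the deviations for alarms and polls shows that $|X-Nh|$ and $|\hat G-G|$ are both at most $2\sqrt{LG}+2L$. By (3),

$$0\le h-e_B\le(4\sqrt{LG}+14L)/N .$$

It remains to show that $G\le6N\,\mathrm{Ent}_x(D)$. Bounding the variance by the second moment about $h$ gives

$$\frac GN\le P_x\Big[\frac{(\min\{D,c\}-h)^2}{c}+(D-c)^+\Big]\le3P_x\Big[\frac{(D-h)^2}{D+h}\Big].$$

The last step holds pointwise. Where $D\le c$, we have $D+h\le3c/2$. Where $D>c$, the first bracket is at most $D-h$, and $D+h\le3(D-h)$.

Finally, $\psi''(z)=1/z$ gives

$$\psi(D)-\psi(h)-\psi'(h)(D-h)\ge\frac{(D-h)^2}{2(D+h)} .$$

Applying $P_x$ completes the proof of (5).

**Optimism.** By (4) and (5), a report for $x$ in round $k$ is at least $r_x+\gamma P_xU_k$. Since $V^*\le1$, induction on rounds shows that $Q(x)\ge r_x+\gamma P_xV^*$ at all times. Hence $U_k\ge V^*$, which is the first inequality of (1).

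When round $k$ begins, $Q(x)$ is either 1 or a report from an earlier round. Values only decrease, so for every round $k$ and every pair $x=(s,a)$, observed or not,

$$g_k(x):=U_k(s)-\gamma P_xU_k\ge0. \tag{6}$$

**Total entropy.** Let $x_i=(s_i,a_i)$, $i\ge0$, be an infinite trajectory of any policy in the true MDP, drawn with the tables $U_k$ held fixed. We claim that every block $B=(u,v]$ satisfies

$$E\sum_{i\ge0}\gamma^i\,\mathrm{Ent}_{x_i}(D_B)\le8+3\ln H\le L. \tag{7}$$

With $D=D_B$ and $x=(s,a)$, write

$$\mathrm{Ent}_x(D)=\big[P_x\psi(D)-\psi(D(s))\big]+\big[\psi(D(s))-\psi(P_xD)\big].$$

The expected discounted sum of the first brackets equals

$$-\psi(D(s_0))+(1-\gamma)\sum_{i\ge0}\gamma^iE\,\psi(D(s_{i+1})).$$

This is at most 1, because $-1\le\psi\le0$ on $[0,1]$.

For the second bracket, put $y=|D(s)-P_xD|$. On $(0,1]$ we have $|\psi'(z)|\le1+\ln(1/z)$, and this bound decreases in $z$. The bracket is therefore at most

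$$\int_0^y\big(1+\ln(1/z)\big)\,dz=y\big(2+\ln(1/y)\big)\le y(2+\ln H)+(1-\gamma).$$

Now $D(s)-\gamma P_xD=g_u(x)-g_v(x)$, so (6) gives $y\le g_u(x)+g_v(x)+(1-\gamma)$. For each $k$, telescoping gives

$$E\sum_{i\ge0}\gamma^ig_k(x_i)=U_k(s_0)\le1.$$

The expected discounted sum of $y$ is thus at most 3. The second brackets contribute at most $3(2+\ln H)+1$, and (7) follows.

**The error bound.** Let $k$ be the round in which $V_t$ is published. Let $N_x$ be the size of the newest monitor of $x$, and put $N_x=3L$ if there is none. The batch sizes imply

$$n_t(x)+1\le44\Lambda N_x\le44LN_x. \tag{8}$$

For $x=(s,\pi_t(s))$ we have $V_t(s)=Q(x)$. If $x$ has a monitor, then $Q(x)\le q_k$, and (4) and (5) give

$$V_t(s)\le r_x+\gamma P_xV_t+\epsilon_x,$$

where

$$\epsilon_x=4\sqrt{\frac{Lr_x}{N_x}}+\sum_{B\in\mathcal D(k)}4\sqrt{\frac{6L\,\mathrm{Ent}_x(D_B)}{N_x}}+\frac{14L^2}{N_x}.$$

If $x$ has no monitor, the same inequality holds because $\epsilon_x\ge1$. The blocks in this formula are the same for all pairs, which is what allows us to use (7).

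The function $\Delta=V_t-V^{\pi_t}$ takes values in $[0,1]$ and satisfies $\Delta(s)\le\epsilon_x+\gamma P_x\Delta$. Follow $\pi_t$ from $s$, and let $\tau$ be the first index with $\sum_{i\le\tau}1/(n_t(x_i)+1)>1$. This is a bounded stopping time, so

$$\Delta(s)\le E\sum_{i<\tau}\gamma^i\epsilon_{x_i}+E\gamma^\tau .$$

Write $C=C_t(s)$. The length $\ell$ of a trial is independent of the trajectory and satisfies $\Pr\{\ell>i\}=\gamma^i$. Therefore

$$E\gamma^\tau=\Pr\{\tau<\ell\}\le C,\qquad E\sum_{i<\tau}\frac{\gamma^i}{n_t(x_i)+1}\le C .$$

Apply the Cauchy–Schwarz inequality to each square root in $\epsilon_x$. Using (7), (8) and $E\sum_i\gamma^ir_{x_i}\le1$, we obtain

$$\Delta(s)\le4\sqrt{44L^2C}+4L\sqrt{264L^3C}+616L^3C+C\le66L^{5/2}\sqrt C+617L^3C.$$

If $70L^{5/2}\sqrt C\ge1$, the second inequality of (1) is trivial. Otherwise $617L^3C\le9\sqrt{LC}$, and the right side is less than $70L^{5/2}\sqrt C$. $\square$

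## A.4 PROOF OF THEOREM 2

**The agent.** Each trial follows the policy published before it starts. A fair coin makes it a *recording* trial or a *counting* trial. The outcomes of a recording trial are appended to buffers, one for each pair.

Say that a trial has *class* $(x,i)$ if it executes $x$ at least $2^i$ times and fewer than $2^{i+1}$ times. Let $m_{x,i}$ be the number of counting trials of that class so far. After each counting trial, the agent passes buffered outcomes of each pair $x$ to the algorithm, oldest first, until the total number passed is

$$n(x)=\max\big\{2^i\lceil m_{x,i}/2\rceil:\ m_{x,i}\ge18L\big\},$$

with $\max\emptyset=0$. It stops learning if a buffer runs short or the total number of steps exceeds $T$. Only the pairs executed in a trial need attention, so the cost bound follows from Theorem 1.

**Learning is unlikely to stop.** Each trial is longer than $\lceil H\ln(K/\delta)\rceil$ with probability at most $\delta/K$. Except with probability $\delta$, there are therefore at most $T$ steps, and only classes with $i<\Lambda$ occur.

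Given the past, the trajectory of a trial is independent of its coin. The coins of the successive trials of one class are thus independent and fair. By Hoeffding's inequality, for $j\ge18L$, at least $j/3$ of the first $j$ trials of the class are recording trials, except with probability $e^{-j/18}\le e^{-L}$. A union bound over the classes and over $j\le K$ costs at most $\delta$.

Outside these events, $m_{x,i}\ge18L$ implies that the class has at least $\lceil m_{x,i}/2\rceil$ recording trials. Each supplies at least $2^i$ outcomes of $x$, so no buffer runs short.

**Theorem 1 applies.** Draw in advance a sequence of outcomes for each pair, and let the recording trials consume these sequences in order. Generate the counting trials from independent randomness.

Compare this with an auxiliary process that passes the first $n(x)$ entries of each sequence to the algorithm, whether or not they have been recorded, and that stops after passing $T$ outcomes. Its scheduler uses only the start states, the coins, the counting trials and the published policies. It is therefore blind, and (1) holds in the auxiliary process except with probability $\delta$. The two processes coincide unless the agent stops learning.

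**Summing the errors.** Let $C^j$ be the value of $C_t(s_j)$ when trial $j$ starts, and let $v_x$ be the number of times that trial executes $x$. Put $X_j=0$ for a recording trial. For a counting trial put

$$X_j=\min\Big\{1,\sum_x\frac{v_x}{n(x)+1}\Big\},$$

with $n(x)$ taken at the start of the trial.

Given the past, $X_j$ lies in $[0,1]$ and has mean $C^j/2$. Hence the conditional mean of $e^{-X_j}$ is at most $e^{-C^j/4}$. By Markov's inequality, except with probability $\delta$,

$$\sum_jC^j\le4\sum_jX_j+4\ln(1/\delta).$$

For a counting trial, $X_j\le\sum_x\min\{1,v_x/(n(x)+1)\}$. Suppose the trial has class $(x,i)$ and is preceded by $m$ counting trials of that class. Its term for $x$ is at most 1 if $m<18L$, and at most $4/m$ otherwise. Each class therefore contributes at most $18L+4\ln K\le19L$ in total.

There are at most $|S||A|L$ classes, so $\sum_jC^j\le80|S||A|L^2$. By (1), the squared loss in trial $j$ is at most $4900L^5C^j$. Summing over $j$ gives the stated bound. The four failure probabilities total at most $4\delta$. $\square$

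## A.5 PROOF OF THEOREM 3

Use $k$ source states and $k$ absorbing states. Let $h_1,\dots,h_{k-1}\in\{-1,1\}^k$ be the nonconstant rows of the Sylvester–Hadamard matrix. They are orthogonal, and each sums to zero. Put $\epsilon=(2k\ln(100k))^{-1/2}$, and draw independent uniform signs $z_{il}$ for $1\le i\le k$ and $1\le l<k$.

Source $i$ has zero reward and moves to absorbing state $j$ with probability

$$\frac1k\Big(1+\epsilon\sum_lz_{il}h_l(j)\Big).$$

If one of these numbers is negative, source $i$ moves uniformly instead. By Hoeffding's inequality, this exception has probability at most $k\exp(-1/(2k\epsilon^2))=1/100$.

For a given $l$, let absorbing state $j$ pay $(1+h_l(j))/4$ at each step. Its value is $(1+h_l(j))/2$. Outside the exception, source $i$ has value $(1+\epsilon z_{il})/4$.

Observe each source $n=T/(2k)$ times, and then each absorbing state $n$ times. At the end $C_T\le2/(n+1)$, so $\kappa\sqrt{C_T}<\epsilon/4$. The sign of $V_T(i)-1/4$ therefore equals $z_{il}$ with probability at least $0.99\cdot0.75>0.74$.

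Let $M$ be the contents of the method's memory just after the sources have been observed. It does not depend on $l$, and the remaining observations are determined by $l$. Each sign $z_{il}$ can therefore be recovered from $M$ with probability greater than $0.74$. By Fano's inequality, $M$ carries more than $1/6$ bit of information about each sign. The signs are independent, so the entropy of $M$ is at least $k(k-1)/6$ bits. $\square$
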